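# Minimax Regret in Time-Homogeneous Model-free RL with Nonlinear Function Approximation Grows as $H^{1/6}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) with time-homogeneous dynamics and rewards, total reward at most one, and a function class of size $N$ and generalized Eluder dimension $d$. Agarwal, Jin and Zhang obtained regret $\widetilde O(\sqrt{HdT\log N})$ over $T$ episodes of an inhomogeneous MDP, and asked whether homogeneity removes the horizon $H$ from the leading term. We show that under Bellman completeness it does not. Every algorithm suffers regret $\widetilde\Omega(H^{1/6}\sqrt{dT\log N})$, even when second moments lie in an equally simple class and the optimal state values are known. We also give an algorithm with the same leading term, so the exponent $1/6$ is exact.

## 1 Introduction

When the dynamics are the same at every level of an episode, a sample collected at one level can be reused at all the others. In tabular and linear mixture MDPs with total reward at most one, this reuse removes all polynomial dependence on the horizon (Zhang et al., 2021; Zhou and Gu, 2022).

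Model-free learning is less well understood. The VO$Q$L algorithm of Agarwal et al. (2022) uses variance-weighted regression to reach regret $\widetilde O(\sqrt{HdT\log N})$ in inhomogeneous MDPs. Its authors attribute the factor $\sqrt H$ to inhomogeneity and leave the homogeneous case open. The difficulty is that the regression target $r+V_\star^{h+1}$ changes with $h$ even when the MDP does not. A sample with low variance for its own level may have high variance for another. We determine what this costs.

| Setting | Result | Regret |
|---|---|---|
| Inhomogeneous, complete for all bounded targets | Agarwal et al. (2022), Zhao et al. (2024) | $\sqrt{HdT\log N}$ |
| Homogeneous linear MDP | Zhang et al. (2024) | $d^{5.5}\sqrt T$ |
| Bellman complete | GOLF (Jin et al., 2021) | $H\sqrt{dT\log N}$ |
| Linear bandits, $\log N\approx d$ | Lower bound (Dani et al., 2008) | $\sqrt{dT\log N}$ |
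| Homogeneous, Assumption 1 | **Lower bound (Theorem 1)** | $H^{1/6}\sqrt{dT\log N}$ |
| Homogeneous, Assumption 1 | **Upper bound (Theorem 2)** | $H^{1/6}\sqrt{dT\log N}$ |

*Table 1: Leading terms for total reward at most one, up to logarithms in $H$, $T$ and $d$.*

**Model and Our Results.** All levels share one class $\mathcal F$. Bellman backups of its members lie in $\mathcal F$, and their second moments lie in a class of the same size and dimension. We show that the leading term of the minimax regret is
$$\widetilde\Theta\big(H^{1/6}\sqrt{dT\log N}\big).$$
The lower bound holds once $d$ exceeds $H\log^2N$ by logarithmic factors. To our knowledge, no earlier lower bound in this setting exceeds the bandit rate by a power of $H$, and no earlier upper bound with the bandit dependence on $d$ and $\log N$ has a horizon exponent below $1/2$.

Two limits should be stated at the outset.

- We require completeness for targets in the class, as Jin et al. (2021) do. Agarwal et al. (2022) require it for every bounded target. Our lower bound does not apply under that stronger assumption, and in particular says nothing about linear MDPs.
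- Our algorithm is not computationally efficient, and its lower-order term depends on the dimension of $\mathcal F-\mathcal F$. That dimension is polynomial on our hard instances, so the two bounds match on a common family of problems.

### 1.1 Overview of Techniques

**Making shared samples useless.** We embed about $H$ independent bandit problems, each observed at its own level with noise variance $1/H$. We also make each one visible at the states of $D$ other levels. This overlap divides the Eluder dimension by about $D$.

Homogeneity forces values to be monotone in the remaining time, so the $D$ foreign problems at a state must occupy separate steps of a staircase. Each step has height $1/D$ and can carry noise of variance $1/D^2$. The foreign samples therefore give information $D\cdot D^2$ per episode, against $H$ for the native sample. At $D=H^{1/3}$ they do not help, and the regret exceeds the bandit rate by $\sqrt D$.

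**A law of total variance for many targets at once.** For the upper bound we pool all samples and weight them separately for each target. The Eluder argument needs one weight per sample, which no longer exists. We recover it on a random Cantor-like set of levels of density $H^{-1/3}$. On that set, a suitably discounted maximum of the variances over all targets sums to $\operatorname{polylog}(H)$ along a trajectory.

## 2 Related Work

**Horizon-free regret.** Following the question of Jiang and Agarwal (2018), horizon-free bounds were proved for tabular MDPs (Zhang et al., 2021; Zhou et al., 2026), linear mixtures (Zhou and Gu, 2022) and general model classes (Huang et al., 2023). These bounds pay for the size of the model class, whose logarithm is about $H\log N$ on our instances. For linear MDPs, Zhang et al. (2024) identified the mismatch between the variances of different targets as the main obstacle. They controlled it through the total variation of the value functions, at a polynomial cost in $d$.

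The closest lower bound is that of Chen (2026), who shows that homogeneous tabular MDPs exceed the bandit rate by a factor of order $\sqrt{\log\log\log S}$. That construction also lets the remaining time select one coordinate of a random vector by means of waiting chains. Its gain comes from not knowing which coordinate is biased, whereas ours comes from unequal variances.

**Nonlinear function approximation.** The Eluder dimension is due to Russo and Van Roy (2013), and Wang et al. (2020) related it to sums of sensitivities. We take its weighted version, the second-moment regression, and the separation of $V_\star$ from the rest of the target from Agarwal et al. (2022). The last idea goes back to Azar et al. (2017). Our optimism over version spaces follows Jin et al. (2021), and our lower-order analysis uses an $\ell_1$ Eluder argument like that of Liu et al. (2022).

**Other tools.** Our overlap pattern is a relative of monotone expanders (Bourgain and Yehudayoff, 2011), and we prove the version we need. Our bandit problems resemble the nearly orthogonal instances of Lattimore et al. (2020). The variance bound combines fractal percolation (see Peres, 1996) with truncated chaining in the style of Ossiander (1987).

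## 3 Preliminaries

We consider an MDP with states $\mathcal X$, a finite action set $\mathcal A$, a fixed initial state $x^1$ and horizon $H\ge2$. Neither the kernel nor the reward depends on the level. Rewards are nonnegative and sum to at most one in every episode. We write $z=(x,a)$, $f(x)=\max_af(x,a)$, and
$$\mathcal Tf(z)=\mathbb E[r+f(x')\mid z],\qquad \mathcal T_2f(z)=\mathbb E[(r+f(x'))^2\mid z].$$
The optimal values are $Q_\star^h$ and $V_\star^h$, with $V_\star^{H+1}=0$. A learner that plays $\pi_t$ in episode $t$ has regret $R_T=\sum_{t\le T}(V_\star^1-V^1_{\pi_t})(x^1)$.

**Definition 1 (Generalized Eluder dimension).** For a family $\mathcal U$ of functions on $\mathcal X\times\mathcal A$, let
$$\operatorname{sens}(\mathcal U)=\sup\ \sum_{i}\min\Big\{1,\ \sup_{u\in\mathcal U}\frac{u(z_i)^2/\sigma_i^2}{1+\sum_{s<i}u(z_s)^2/\sigma_s^2}\Big\}.$$
The outer supremum is over sequences of at most $HT$ points $z_i$ with weights $\sigma_i\ge\alpha:=1/(HT)$. We call the $i$-th summand the sensitivity of $z_i$, and set $\dim(\mathcal F)=\operatorname{sens}(\mathcal F-\mathcal F)$.

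This is $\dim_{\alpha,HT}(\mathcal F)$ of Agarwal et al. (2022) with $\lambda=1$.

**Assumption 1 (Completeness).** The learner knows a class $\mathcal F$ of $[0,1]$-valued functions and a class $\mathcal G$ of $[0,4]$-valued functions. Both have size at most $N$ and dimension at most $d$, where $d\ge1$. It also knows subsets $\mathcal F^1,\dots,\mathcal F^H\subseteq\mathcal F$ such that, with $\mathcal F^{H+1}=\{0\}$,
$$\mathcal Tg\in\mathcal F^h\quad\text{and}\quad\mathcal T_2g\in\mathcal G\qquad\text{for all }h\in[H],\ g\in\mathcal F^{h+1}.$$

We use three facts about $\operatorname{sens}$. The first two follow from the definition, and the third is Lemma 1 of Agarwal et al. (2022).

- **(S1)** It is subadditive under unions of families and under partitions of the domain.
- **(S2)** If each $u\in\mathcal U$ satisfies $c|u_0|\le|u|\le C|u_0|$ pointwise for some $u_0\in\mathcal U_0$, with absolute constants $c,C>0$, then $\operatorname{sens}(\mathcal U)=O(\operatorname{sens}(\mathcal U_0))$.
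- **(S3)** Linear combinations of $q$ bounded functions, with coefficient vectors of bounded norm, have $\operatorname{sens}=O(q\log(HT))$.

## 4 Hard Instances and Algorithm

### 4.1 The Hard Instances

Let $n=\lfloor(H-1)/2\rfloor$ and $D=\lfloor n^{1/3}\rfloor$.

**The overlap pattern.** The following graph decides where each bandit problem is visible.

**Lemma 1.** *For all large $n$ there are an integer $k\le n$ with $k=O(n^{2/3}\log^4n)$, a set $I\subseteq[n]$ with $|I|\ge n/2$, and a set $\Gamma\subseteq I\times I$ such that:*

1. *$\Gamma$ is the union of the graphs of at most $D$ strictly decreasing partial maps;*
2. *$\Gamma$ meets $A\times B$ whenever $A,B\subseteq I$ both have size $k$.*

For $j\in I$ let $\Gamma_j=\{j\}\cup\{i:(i,j)\in\Gamma\}$, so that $|\Gamma_j|\le D+1$. For $i\in[n]$ let $O_i=\{j\ne i:(i,j)\in\Gamma\}$.

Let $\operatorname{ht}(i,j)$ be the size of the longest chain of $\Gamma$, in the coordinatewise order, that ends at $(i,j)$. A chain meets each decreasing map at most once, so $\operatorname{ht}\le D$. For $j\in O_i$ define the prize
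$$c_{ij}=\frac18+\frac{\operatorname{ht}(i,j)}{8D}+\frac12\mathbf 1\{j>i\}.$$

**The bandit problems.** With a small absolute constant $c_1$, set
$$K=\Big\lfloor\frac N{3H}\Big\rfloor,\qquad R=\Big\lfloor\frac{c_1\sqrt{d/k}}{\log(HT)}\Big\rfloor,\qquad \Delta=\min\Big\{\frac1{100}\sqrt{\frac{\log K}{nT}},\ \frac1{128nR}\Big\}.$$
The action set is $[K]$, and there are decision states $X_1,\dots,X_n$. For $j\in I$ and $\vartheta\in[K]$ define
$$\ell_{j,\vartheta}(X_i,a)=\mathbf 1\{i\in\Gamma_j\}\,\mathbf 1\{a\ne\vartheta\}\,\big(R+\zeta_{j,\vartheta}(i,a)\big),$$
and let $\ell_{j,\vartheta}=0$ at all other states. The bits $\zeta\in\{0,1\}$ are known to the learner and are fixed in Lemma 4. Note that $\Delta\ell_{j,\vartheta}\le1/(64n)$.

**The dynamics.** The MDP $\mathcal M_\theta$ is indexed by $\theta\in[K]^I$ and has three kinds of states.

- A *corridor* $W(c,s)$ ignores actions, pays $c$ on its $s$-th step, and then enters an absorbing state. There are no other rewards. We set $X_0=W(1/2,1)$.
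- At a *menu* $Y_{i,y}$, where $y\in\{0,1\}^{O_i}$, an action $j\in O_i$ leads to $W(c_{ij},2j-y_j)$. Every other action leads to $X_{i-1}$.
- At a *decision state* $X_i$, action $a$ leads to the following outcomes, where $\ell_j$ abbreviates $\ell_{j,\theta_j}(X_i,a)$ and $\ell_i=0$ if $i\notin I$:
$$\begin{cases}W(1/2,\,2i)&\text{with probability }\frac1{16n}-2\Delta\ell_i,\\[2pt] W(1/2,\,2i+1)&\text{with probability }\frac1{16n}+2\Delta\ell_i,\\[2pt] Y_{i,y}&\text{with total probability }\varrho:=1-\frac1{8n}.\end{cases}$$
We call the first two outcomes *exits*. In the third, the bits of $y$ are independent with $\mathbb P(y_j=1)=\frac12-\Delta\ell_j/(\varrho\gamma_{ij})$.

The episode starts at $X_n$, after one dummy step if $H$ is even. Thus $X_i$ is only visited with $2i+1$ steps remaining.

It remains to define $\gamma_{ij}$. The base MDP, with $\Delta=0$, does not involve these numbers. Let $V_\tau$ and $Q_\tau$ be its optimal values with $\tau$ steps remaining, and let $S_\tau=\mathcal T_2V_{\tau-1}$ in that MDP.

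**Lemma 2.** *(a) The value $V_{\tau-1}(Y_{i,y})$ does not depend on $y$ unless $\tau=2j+1$ with $j\in O_i$. In that case it equals $c_{ij}-\gamma_{ij}(1-y_j)$ for a number $\gamma_{ij}\in[1/(8D),c_{ij}]$.*

*(b) With these $\gamma_{ij}$, every $\mathcal M_\theta$ has optimal state values $V_\tau$. If $\tau=2j+1$ with $j\in I$, its backups are*
$$\mathcal T^\theta V_{\tau-1}=Q_\tau-\Delta\ell_{j,\theta_j},\qquad \mathcal T_2^\theta V_{\tau-1}=S_\tau-\Delta\lambda_j\ell_{j,\theta_j},$$
*where $\lambda_j$ is a known function of the state with values in $[1/8,3/2]$. For every other $\tau$ they are $Q_\tau$ and $S_\tau$.*

**The classes.** Let $\mathcal F$ consist of $Q_0=0$ and all $\mathcal T^\theta V_{\tau-1}$, and let $\mathcal G$ consist of all $\mathcal T_2^\theta V_{\tau-1}$. Every path is absorbed within $2H$ steps, and each backup depends on at most one coordinate of $\theta$. Hence both classes have at most $(2H+1)K\le N$ members.

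For each $f\in\mathcal F$, the function $\max_af(\cdot,a)$ is some $V_\tau$. So every $\mathcal M_\theta$ satisfies the closure conditions of Assumption 1 with $\mathcal F^1=\dots=\mathcal F^H=\mathcal F$.

### 4.2 The Algorithm

For each target $g\in\bigcup_h\mathcal F^{h+1}$ we keep a version space $\mathcal F_t(g)$ for $\mathcal Tg$ and a version space $\mathcal G_t(g)$ for $\mathcal T_2g$. Initially these are $\mathcal F$ and $\mathcal G$. We also keep a set $\mathcal C_t$ of candidates for $Q_\star$, initially $\mathcal F^1\times\dots\times\mathcal F^{H+1}$. Let $\beta$ be a large constant times $\log(NHT)$.

**Estimating variance.** Let $b_t(z)$ be the maximum over $g$ of the sum of the diameters of $\{p(z):p\in\mathcal F_t(g)\}$ and $\{\psi(z):\psi\in\mathcal G_t(g)\}$. With any $p\in\mathcal F_t(g)$ and $\psi\in\mathcal G_t(g)$, chosen before episode $t$, set
$$\bar\sigma^2_{t,g}=(\psi-p^2+2b_t)_++b_t+1/H.$$

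**Pooled regression.** Samples from all levels enter the losses
$$\sum_{s\le t}\sum_h\frac{\big(p(z_s^h)-r_s^h-g(x_s^{h+1})\big)^2}{\bar\sigma^2_{s,g}(z_s^h)},\qquad \sum_{s\le t}\sum_h\Big(\psi(z_s^h)-\big(r_s^h+g(x_s^{h+1})\big)^2\Big)^2.\tag{1}$$

**Comparing two targets.** Let $\mathcal E=(\mathcal F-\mathcal F)-(\mathcal F-\mathcal F)$. For a candidate $f$ and $g\in\mathcal F^{h+1}$, write $\delta(x)=f^{h+1}(x)-g(x)$. We say that $p\in\mathcal F$ *links* $f$ to $g$ at level $h$ if, for all $e\in\mathcal E$,
$$\Big|\sum_{s\le t}\operatorname{sgn}(e(z_s^h))\big[(f^h-p)(z_s^h)-\delta(x_s^{h+1})\big]\Big|\le\sqrt{\beta\sum_{s\le t}|\delta(x_s^{h+1})|}+\beta.\tag{2}$$

**Algorithm 1 (Pooled variance-weighted elimination).** For $t=1,\dots,T$:

1. Choose $f_t\in\mathcal C_t$ maximizing $f^1(x^1)$ and play its greedy policy. If $\mathcal C_t$ is empty, play any Markov policy.
2. Form $\mathcal F_{t+1}(g)$ and $\mathcal G_{t+1}(g)$ by keeping the members of $\mathcal F_t(g)$ and $\mathcal G_t(g)$ whose loss (1) is within $\beta$ of the smallest in that set.
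3. Keep $f\in\mathcal C_t$ in $\mathcal C_{t+1}$ if, for every $h$, we have $f^h\in\mathcal F_{t+1}(f^{h+1})$ and $f$ is linked to each $g\in\mathcal F^{h+1}$ by some $p\in\mathcal F_{t+1}(g)$.

Testing every $g$ lets the analysis take $g=Q_\star^{h+1}$ without the learner knowing it.

## 5 Main Results and Applications

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds. Suppose $H\ge C$, $N\ge d^4$ and $d\ge CH\log^2N\log^4(HT)$. Then the MDPs $\mathcal M_\theta$ share their rewards and optimal state values, satisfy Assumption 1, and have $\dim(\mathcal F-\mathcal F)\le d^6$. Every algorithm has, for some $\theta$,*
$$\mathbb ER_T\ge c\min\Big\{T,\ \frac{H^{1/6}\sqrt{dT\log N}}{\log^3(HT)}\Big\}.$$

**Theorem 2 (Upper bound).** *Let $\bar d=\max\{d,\dim(\mathcal F-\mathcal F)\}$. Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb ER_T=O\Big(H^{1/6}\log^2H\,\sqrt{dT\log(NHT)}+H^3\bar d^{\,2}\log(NHT)\log^2(HT)\Big).$$

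Together they determine the rate after a polynomial number of episodes.

**Corollary 1 (Minimax rate).** *In the range of Theorem 1, let $T\ge d^{30}$. The minimax regret over problems satisfying Assumption 1 and $\dim(\mathcal F-\mathcal F)\le d^6$ is $H^{1/6}\sqrt{dT\log N}$, up to factors polylogarithmic in $HT$.*

*Proof.* The second term in Theorem 2 is $O(d^{15})=O(\sqrt T)$. ∎

One could try to remove the horizon by paying more in the dimension. Theorem 1 limits this as well.

**Corollary 2 (Price of horizon-free bounds).** *If an algorithm has expected regret at most $\big(d^{\kappa}\sqrt T+\operatorname{poly}(H,\bar d)\big)\operatorname{polylog}(NHT)$ under Assumption 1, then $\kappa\ge2/3$.*

*Proof.* Apply Theorem 1 with $N=d^4$, $H=\lfloor d/\log^7d\rfloor$ and $T$ a large fixed power of $d$. Then let $d\to\infty$. ∎

## 6 Proof Sketch

We outline the four steps here. The appendices contain the full proofs.

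**Step 1. The hard classes have small dimension.** Two members of $\mathcal F$ with different remaining times differ essentially by a known function. Two members with the same remaining time $2j+1$ differ only on the states indexed by $\Gamma_j$. By Lemma 1, fewer than $2k$ such sets can each contain a new state while avoiding all earlier ones.

**Proposition 1.** *Under the conditions of Theorem 1, the bits $\zeta$ can be chosen so that $\dim(\mathcal F)\le d$, $\dim(\mathcal G)\le d$ and $\dim(\mathcal F-\mathcal F)\le d^6$.*

**Step 2. Each bandit problem remains hard.** An episode reveals $O(\Delta^2(n+D^3))=O(\Delta^2n)$ nats about $\theta_j$, apart from plays of $\theta_j$ itself. Fano's inequality then gives the following.

**Proposition 2.** *Under the same conditions, for uniform $\theta$ every algorithm has $\mathbb ER_T\ge nR\Delta T/16$.*

Theorem 1 follows by substituting $\Delta$, because $\log K\ge\frac12\log N$ and $nR^2=\Omega(n^{1/3}d/\log^6(HT))$.

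**Step 3. Common weights on a random set of levels.** Let $m=\lceil\log_8H\rceil$ and $G=2^m\le2H^{1/3}$. Identify $[H]$ with the first $H$ leaves of the complete $8$-ary tree of depth $m$. Keep each non-root node independently with probability $1/2$. Let $\mathcal S\subseteq[H]$ be the set of levels whose whole path to the root is kept.

Then $\mathbb P(h\in\mathcal S)=1/G$, and $\omega(h,j):=\mathbb P(j\in\mathcal S\mid h\in\mathcal S)$ is symmetric. The set $\mathcal S$ is independent of the data and appears only in the analysis. Write $\sigma_j^2(z)=\operatorname{Var}[r+V_\star^{j+1}(x')\mid z]$.

**Proposition 3.** *Under Assumption 1, let $z^1,\dots,z^H$ be a trajectory of any policy. There are events $E^h$ with $\mathbb P(E^h\mid\text{trajectory},\,h\in\mathcal S)\ge1/2$ such that*
$$\sum_h\mathbb E\Big[\mathbf 1_{E^h}\max_{j\in\mathcal S}\omega(h,j)\sigma_j^2(z^h)\ \Big|\ h\in\mathcal S\Big]=O(\log^4H).$$

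**Step 4. Bounding the Bellman errors.** The test (2) reduces each Bellman error, up to lower-order terms, to the error of a pooled regression with target $V_\star^{h+1}$. We apply Definition 1 to the samples whose levels lie in $\mathcal S$, using the weights from Proposition 3. The discount $\omega(h,j)$ cancels against the probability that the other level is kept. Averaging over $\mathcal S$ then costs a factor $\sqrt G=O(H^{1/6})$.

## References

- A. Agarwal, Y. Jin, T. Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. arXiv, 2022.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- J. Bourgain, A. Yehudayoff. Monotone expansion. arXiv:1108.2555, 2011.
- Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
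- J. Huang, H. Zhong, L. Wang, L. F. Yang. Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. arXiv:2312.04464, 2023.
- N. Jiang, A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
- C. Jin, Q. Liu, S. Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. Annals of Probability, 1987.
- Y. Peres. Intersection-equivalence of Brownian paths and certain branching processes. Communications in Mathematical Physics, 1996.
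- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- R. Wang, R. Salakhutdinov, L. F. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded Eluder dimension. NeurIPS, 2020.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
- Z. Zhang, J. D. Lee, Y. Chen, S. S. Du. Horizon-free regret for linear Markov decision processes. ICLR, 2024.
- H. Zhao, J. He, Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. NeurIPS, 2024.
- D. Zhou, Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS, 2022.
- R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

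## A Full Analysis of Theorem 1

Auxiliary symbols are local to the subsection in which they are introduced.

### A.1 The Overlap Pattern

*Proof of Lemma 1.* Let $\nu=\lceil C_0\log^4n\rceil$ for a large constant $C_0$. Let $k=2^m$ be the least power of two that is at least $3\nu n/D$, and let $q=8m$. For large $n$ we have $k\le n/8$.

For each multiple $c$ of $k$ in $(-n-k,n)$, take $\nu$ maps of the form
$$\phi(x)=c+x+\sum_{t=0}^{m-1}2^t\,\xi_t\big(\lfloor x/(q2^t)\rfloor\big),$$
each with its own bits $\xi_t(\cdot)\in\{0,1\}$. There are at most $3\nu n/k\le D$ maps. We call the intervals on which $\lfloor x/(q2^t)\rfloor$ is constant the $t$-cells.

*Monotonicity.* Let $I$ be the set of $x\in[n]$ with $x\bmod q2^t\ge2^{t+1}$ for all $t<m$. This excludes at most $2nm/q+2k\le n/2$ points.

Take $x<x'$ in $I$. If they share all their cells, then $\phi(x')-\phi(x)=x'-x$. Otherwise let $t$ be the largest index at which their cells differ. Then $x'-x>2^{t+1}$, while the two sums differ by less than $2^{t+1}$. So every $\phi$ is strictly increasing on $I$, whatever the bits are.

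*Hitting.* Let $\phi_t$ be $\phi$ with the terms of index below $t$ removed, and let
$$Z_t(A,B)=\#\{(\phi,x,y):x\in A,\ y\in B,\ 0\le y-\phi_t(x)<2^t\}.$$
Call $A\subseteq[n]$ $t$-spread if it has $k2^{-t}$ elements at mutual distances at least $2^t$. We choose the bits by downward induction on $t$ so that
$$Z_t(A,B)\ge\big(1-\tfrac1{2m}\big)^{m-t}\nu k2^{-t}\quad\text{for all $t$-spread }A,B.\tag{3}$$
For $t=m$ the sets are singletons. Exactly one offset $c$ contributes, so $Z_m=\nu$.

Assume (3) for $t+1$ and draw the bits of index $t$ uniformly. The elements of odd rank and of even rank split a $t$-spread set into two $(t+1)$-spread sets. Applying (3) to the four pairs of halves gives
$$\mathbb EZ_t(A,B)=\tfrac12Z_{t+1}(A,B)\ge\big(1-\tfrac1{2m}\big)^{m-t-1}\nu k2^{-t}.$$

Now $Z_t(A,B)$ is a sum of independent terms, one for each map and $t$-cell. Each term is at most $q$, since a cell contains at most $q$ points of $A$ and each of them matches at most one point of $B$. By Chernoff's bound, (3) fails for $(A,B)$ with probability at most $\exp(-\nu k2^{-t}/(128m^3))$. There are at most $n^{2k2^{-t}}$ pairs, so for large $C_0$ some choice of bits works for all of them.

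At $t=0$ we conclude that any $A,B\subseteq[n]$ of size $k$ contain points $x\in A$ and $y\in B$ with $\phi(x)=y$ for some $\phi$. The set $\Gamma=\{(i,j)\in I\times I:j=n+1-\phi(i)\text{ for some }\phi\}$ has both required properties. ∎

### A.2 The Value Functions

*Proof of Lemma 2.* (a) From $Y_{i,y}$, action $j\in O_i$ pays within $\tau-1$ steps exactly when $\tau\ge2j+2-y_j$. This depends on $y$ only if $\tau=2j+1$.

For that $\tau$, consider any other prize that can be collected in time. The state $X_{i'}$ with $i'<i$ is reached with $2(j-i+i')+1$ steps remaining. So there are two possibilities.

- The prize is $1/2$. This requires $j>i$, and then $c_{ij}>5/8$.
- The prize is $c_{i'j'}$ with $i'\le i$, $j'<j$ and $j'-i'\le j-i$. Then $\operatorname{ht}(i',j')<\operatorname{ht}(i,j)$, and $j'>i'$ implies $j>i$.

In both cases the prize is at most $c_{ij}-1/(8D)$. A path collects at most one prize, so (a) follows.

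(b) Since $\Delta\ell\le1/(64n)$, exit probabilities are at least $1/(32n)$ and bit probabilities lie in $[1/4,1/2]$. The kernel is therefore valid.

The two exits from $X_i$ have different values under $V_{\tau-1}$ only if $\tau=2i+1$, and then the values are $1/2$ and $0$. With (a), this gives the stated backups. The multipliers are $\lambda_j(X_j)=1/2$ and $\lambda_j(X_i)=2c_{ij}-\gamma_{ij}$ for $j\in O_i$. Elsewhere $\ell_{j,\vartheta}$ vanishes and we take $\lambda_j=1$.

At a decision state, $Q_\tau$ does not depend on the action, while $\ell_{j,\theta_j}$ is nonnegative and vanishes at $a=\theta_j$. Hence $\max_a\mathcal T^\theta V_{\tau-1}=V_\tau$. Induction on $\tau$ finishes the proof. ∎

We also need a consequence of this proof. For $i\in\Gamma_j$,
$$\min\{Q_{2j+1}-Q_{2j},\ Q_{2j+2}-Q_{2j+1}\}(X_i,a)\ge\frac1{32n}\ge2\Delta\ell_{j,\vartheta}(X_i,a).\tag{4}$$
Indeed, all values are nondecreasing in $\tau$. If $i=j$, each increment gains $1/2$ on one exit. If $i\ne j$, the first increment gains at least $\gamma_{ij}$ when $y_j=1$, and the second does so when $y_j=0$. This contributes $\varrho\gamma_{ij}/2\ge1/(32n)$. The same argument gives (4) for $S_\tau$, with both lower bounds multiplied by $\lambda_j(X_i)$.

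### A.3 The Dimension

Call a sequence $(z_t,u_t)$ with $u_t\in\mathcal U$ *strict* if $u_t(z_t)^2>\sum_{s<t}u_t(z_s)^2$ for every $t$. Its points are distinct. A function $u$ occurs in it at most as many times as $|u|$ has nonzero values.

**Lemma 3.** *If $|u|\le4$ for all $u\in\mathcal U$ and every strict sequence has length at most $E\ge1$, then $\operatorname{sens}(\mathcal U)=O(E\log^2(HT))$.*

*Proof.* Sensitivities at most $1/(HT)$ sum to at most one. The other points have $\alpha^2\le\sigma_t^2\le16HT$. Divide them into $O(\log^2(HT))$ groups, in each of which $\sigma_t^2$ varies by at most a factor of two and the sensitivity lies in some interval $(p,2p]$.

Within a group, each point has a function $u_t$ with $u_t(z_t)^2>\frac p2\sum_{s<t}u_t(z_s)^2$. Keep each point with probability $p/4$. By Markov's inequality, a kept point satisfies the strict inequality against its kept predecessors with probability at least $1/2$. So the group has at most $8E/p$ points and contributes at most $16E$. ∎

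Let $M=1024(R+1)^2$ and $L=\lceil150\log K\rceil$. If $C$ is large in terms of $c_1$, the conditions of Theorem 1 give
$$R^2\ge\max\{D+1,L\},\qquad K\ge\max\{4R^4,n,2^8\}.$$

A *combination* is a formal sum of at most four terms $\pm\ell_{j,\vartheta}$. It *involves* the indices $(j,\vartheta)$ whose net coefficient is nonzero. Let $Z$ be a set of $M$ pairs $(X_i,a)$. A combination is *flat on $Z$* if it takes a single value on at least $3M/4$ points of $Z$, and $i\in\Gamma_j$ for all $(X_i,a)\in Z$ and all involved $(j,\vartheta)$.

**Lemma 4.** *The bits $\zeta$ can be chosen so that, for every $Z$, the combinations flat on $Z$ together involve fewer than $4L$ indices.*

*Proof.* Draw the bits uniformly. If the claim fails for $Z$, we can greedily list $L$ flat combinations, each involving an index absent from the earlier ones.

Fix $Z$, such a list, and the value each combination is to take. Consider one combination and condition on all bits except those of its new index $(j,\vartheta)$. At most $D+1\le M/1024$ points of $Z$ have $a=\vartheta$. At every other point the prescribed value occurs independently with probability at most $1/2$. By Hoeffding's inequality the combination is flat with that value with probability at most $e^{-M/9}$. Successive conditioning bounds the probability for the whole list by $e^{-ML/9}\le K^{-16M}$.

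There are at most $K^{2M}$ sets $Z$. Each entry of the list has at most $K^{12}$ possible combinations and $K$ possible values. Since $L\le M$, the union bound is at most $K^{-M}<1$. ∎

*Proof of Proposition 1.* We use (S1) to treat two kinds of differences separately.

*Different remaining times.* Let $f,f'\in\mathcal F$ have remaining times $\tau<\tau'$. By (4), $f'-f$ lies pointwise between $\frac12(Q_{\tau'}-Q_\tau)$ and $\frac32(Q_{\tau'}-Q_\tau)$. By (S2) and (S3), such differences contribute $O(H\log(HT))$.

*Equal remaining times.* The nonzero differences are $\Delta(\ell_{j,\vartheta}-\ell_{j,\vartheta'})$. After division by $\Delta$, their absolute values lie in $\{0,1,R,R+1\}$. Take a strict sequence of them, with labels $j_t$ and points $(X_{i_t},a_t)$. Necessarily $i_t\in\Gamma_{j_t}$. Call $t$ *early* if fewer than $M$ predecessors $s$ have $i_s\in\Gamma_{j_t}$, and *late* otherwise.

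Keep each early index with probability $1/(2M)$. Then delete each kept $t$ that has a kept predecessor $s$ with $i_s\in\Gamma_{j_t}$. Each early index survives with probability at least $1/(4M)$. The survivors have distinct $i_t$ and distinct $j_t$. If there were $2k$ of them, the first $k$ states and the last $k$ labels would contradict Lemma 1. So at most $8kM$ indices are early.

For a late index with label $j$, let $Z_j$ be the first $M$ points of the sequence whose states are indexed by $\Gamma_j$. Strictness forces its function to be nonzero on fewer than $(R+1)^2$ points of $Z_j$, so it is flat on $Z_j$. By Lemma 4 there are at most $(4L)^2$ such functions for each $j$, and each occurs at most three times. So at most $48nL^2$ indices are late.

Lemma 3 now gives
$$\dim(\mathcal F)=O\big((kR^2+H\log^2N)\log^2(HT)\big).$$
The same bound holds for $\mathcal G$, by the second-moment version of (4) and by (S2) applied to $\lambda_j$. It is at most $d$ when $c_1$ is small and $C$ is large.

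*The class $\mathcal F-\mathcal F$.* We bound $\operatorname{sens}(\mathcal E)$ by partitioning the domain. The states other than $X_1,\dots,X_n$ together contribute $O(H\log(HT))$, by (S3).

At a fixed $X_i$, a member of $\mathcal E$ has the form $\Delta(c+w)$. Here $c$ is one of at most $(2H+1)^4$ constants, and $w$ is a combination whose labels satisfy $i\in\Gamma_j$. The function $w$ is integer valued, with oscillation at most $4(R+1)$.

Take a strict sequence at $X_i$, and let $Z$ be its first $M$ points. Every later function satisfies $\sum_Z(c+w)^2<\max(c+w)^2$. This forces $\max|c+w|\le8(R+1)$, because otherwise $|c+w|$ is everywhere at least half its maximum. Hence $|c+w|\ge1/2$ on fewer than $M/4$ points of $Z$, and $w$ is flat on $Z$.

By Lemma 4 there are $O(H^4L^4)$ such functions, and each occurs $O(R)$ times. Applying Lemma 3 and summing over $i$ gives $\operatorname{sens}(\mathcal E)=O\big(H(R^2+H^4L^4R)\log^2(HT)\big)\le d^6$. ∎

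### A.4 The Regret

*Proof of Proposition 2.* Expected regret is the expected sum of the gaps $V_\star^h(x^h)-Q_\star^h(z^h)$.

At $X_j$ with $j\in I$, every action other than $\theta_j$ has gap at least $R\Delta$. At a visited menu $Y_{i,y}$, an action $j\in O_i$ can pay in time only if $j<i$, so it pays at most $1/4$. Continuing is worth at least $15/32$. Such an action therefore has gap more than $1/5\ge nR\Delta$.

An episode contains an exit with probability at most $1/8$. An episode with no exit and no action from a set $O_i$ at a menu visits every decision state. Let $T_j$ count the plays of $\theta_j$ at $X_j$. Then
$$\mathbb ER_T\ge R\Delta\sum_{j\in I}\Big(\frac78T-\mathbb ET_j\Big).\tag{5}$$

Fix $j$ and all other coordinates of $\theta$. Let $\mathbb P_\vartheta$ be the law of the interaction when $\theta_j=\vartheta$. Let $\mathbb P_0$ be the law when $\ell_{j,\theta_j}$ is replaced by $R\,\mathbf 1\{i\in\Gamma_j\}$. Put $\kappa_j=n$, and $\kappa_i=D^2$ for the other $i\in\Gamma_j$. Then $\sum_{i\in\Gamma_j}\kappa_i\le n+D^3\le2n$.

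We bound KL divergence by $\chi^2$ divergence, using the probability ranges in A.2 and $\gamma_{ij}\ge1/(8D)$. A transition from $(X_i,a)$ with $i\in\Gamma_j$ contributes at most
$$400\,\kappa_i\Delta^2\big(\ell_{j,\vartheta}(X_i,a)-R\big)^2$$
to $\mathrm{KL}(\mathbb P_\vartheta\Vert\mathbb P_0)$. The squared factor is at most $1$ if $a\ne\vartheta$, and equals $R^2$ if $a=\vartheta$. Other transitions contribute nothing.

Charge $\kappa_i$ to action $\vartheta$ whenever it is played at $X_i$ with $i\in\Gamma_j$. Let $A_\vartheta$ be the event that its total charge reaches $nT/R^2$. Stop the interaction when this happens, before the next transition. The stopped laws have divergence at most
$$400\Delta^2(2nT+nT)\le0.12\log K.$$

The charges of all actions sum to at most $2nT$, so at most $2R^2$ of the events $A_\vartheta$ occur together. Thus the average of $\mathbb P_0(A_\vartheta)$ is at most $2R^2/K\le K^{-1/2}$. Let $\bar p$ be the average of $\mathbb P_\vartheta(A_\vartheta)$. Data processing and convexity of KL divergence give
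$$\bar p\cdot\tfrac12\log K\le0.12\log K+\log2,$$
so $\bar p\le1/2$.

Outside $A_{\theta_j}$ we have $T_j<T/R^2\le T/4$. Hence $\mathbb ET_j\le3T/4$, and (5) gives $\mathbb ER_T\ge R\Delta|I|T/8\ge nR\Delta T/16$. ∎

## B Total Variance for Many Targets

Write $\mathbb E_h$ and $\operatorname{Var}_h$ for conditioning on the trajectory up to and including $z^h$.

**Lemma 5.** *Let $M_h\le M'_h$, for $h\in[H+1]$, be supermartingales with values in $[0,2]$. For every $a>0$,*
$$\mathbb E\sum_h\operatorname{Var}_h\big[\min\{M'_{h+1}-M_{h+1},\,a\}\big]\le8a.$$

*Proof.* Let $Z=M'-M$, and define $\varphi$ by $\varphi(0)=0$ and $\varphi'(z)=\min\{z,a\}$. Since $\varphi$ is convex with a $1$-Lipschitz derivative,
$$\varphi(z)\ge\varphi(\mu)+\varphi'(\mu)(z-\mu)+\tfrac12(\varphi'(z)-\varphi'(\mu))^2.$$
Take $z=Z_{h+1}$ and $\mu=\mathbb E_hZ_{h+1}$. With $\eta_h=M'_h-\mathbb E_hM'_{h+1}\ge0$, we have $\mu\ge Z_h-\eta_h$, and hence $\varphi(\mu)\ge\varphi(Z_h)-a\eta_h$. Therefore
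$$\tfrac12\operatorname{Var}_h[\varphi'(Z_{h+1})]\le\mathbb E_h\varphi(Z_{h+1})-\varphi(Z_h)+a\eta_h.$$
Sum over $h$, using $0\le\varphi(Z_h)\le2a$ and $\mathbb E\sum_h\eta_h\le2$. ∎

Taking $M=0$ and $a=2$ shows that a single such supermartingale has total variance at most $16$.

*Proof of Proposition 3.*

*Shifted value processes.* For $s\in\mathbb Z$ with $1\le h+s\le H+1$, let
$$M_h^s=\sum_{h'<h}r^{h'}+V_\star^{h+s}(x^h).$$
Set $M_h^s=2$ if $h+s<1$, and $M_h^s=0$ if $h+s>H+1$. These values lie in $[0,2]$, because $Q_\star^j\in\mathcal F$.

Homogeneity is used in two ways. First, each $M^s$ is a supermartingale, by the Bellman equation at level $h+s$. Second, $M^s$ is monotone in $s$, because $V_\star^j\ge V_\star^{j+1}$. Also, $\sigma_j^2(z^h)=\operatorname{Var}_h[M_{h+1}^{j-h}]$.

The shift $s=0$ contributes at most $16$. Divide the other shifts into windows $[\varrho,2\varrho)$ and $(-2\varrho,-\varrho]$, for powers of two $\varrho=2^q\le H$.

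*Hitting probabilities.* If the lowest common ancestor of $h$ and $j$ has height $l'$, then $|h-j|<8^{l'}$. Given $h\in\mathcal S$, the ancestor of $j$ at height $l\le l'$ is connected to the root with probability $2^{l-l'}$. For $l>l'$ this expression exceeds one and remains an upper bound. In particular, $\omega(h,h+s)\le\varrho^{-1/3}$ within a window.

An interval $J$ meets at most two nodes of height $\lceil\log_8|J|\rceil$. So, for any interval $J$ of shifts in a window,
$$\mathbb P(\mathcal S\text{ meets }h+J\mid h\in\mathcal S)\le4(|J|/\varrho)^{1/3}.\tag{6}$$
In this case we say that $J$ is *hit*.

*The events.* Relabel the shifts of a window as $0,\dots,\varrho-1$ in the direction in which $M$ increases, and call the next shift $\varrho$. For a dyadic interval $J=[l,l')$ of length $2^i$, put
$$U_J=M_{h+1}^{l'}-M_{h+1}^l,\qquad a_i=\Lambda(2^i/\varrho)^{1/3},\qquad\bar U_J=\min\{U_J,3a_i\},$$
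where $\Lambda=32(1+\log_2H)^2$. Call $J$ *steep* if $\mathbb E_hU_J>a_i$. At most $2/a_i$ intervals of length $2^i$ in a window are steep.

Let $E^h$ be the event that no steep interval in any window is hit. By (6), each window and length contributes at most $8/\Lambda$ to the probability of its complement. There are at most $2(1+\log_2H)^2$ such pairs, so $E^h$ has conditional probability at least $1/2$.

*Chaining.* On $E^h$, let $s$ be a shift that is hit. Let $J_0\subset\dots\subset J_q$ be the dyadic intervals containing it, none of which is steep. Let $J_i'$ be the sibling of $J_i$, and let $\epsilon_i$ indicate that $J_i'$ lies on the left. Then
$$M_{h+1}^s=M_{h+1}^0+\sum_{i<q}\epsilon_i\bar U_{J_i'}+\Xi,\qquad\Xi=\sum_{i<q}\epsilon_i(U_{J_i'}-3a_i)_+.$$

Note that $2a_{i+1}\le3a_i$. If $U_{J_i}\le2a_i$ for all $i$, then $\Xi=0$. Otherwise let $i^*$ be the largest index with $U_{J_i}>2a_i$. We have $i^*<q$, since $U_{J_q}\le2$. For $i\ge i^*$ we get $U_{J_i'}\le U_{J_{i+1}}\le3a_i$, so those terms of $\Xi$ vanish. The remaining terms sum to at most $U_{J_{i^*}}\le U_{J_{i^*+1}}\le3a_{i^*}$.

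Since $\mathbb E_h\bar U_{J_i}\le a_i$, Chebyshev's inequality gives
$$\mathbb E_h\Xi^2\le9\sum_{i<q}a_i^2\,\mathbb P_h(U_{J_i}>2a_i)\le9\sum_{i<q}\operatorname{Var}_h[\bar U_{J_i}].$$
Hence, on $E^h$, every hit shift $s$ in the window satisfies
$$\operatorname{Var}_h[M_{h+1}^s]\le9(q+2)\Big(\operatorname{Var}_h[M_{h+1}^0]+\sum_{J:\text{ parent of }J\text{ is hit}}\operatorname{Var}_h[\bar U_J]\Big).$$

Take expectations using (6), sum over $h$, and apply Lemma 5 to each $J$. The bracket contributes at most
$$16+\sum_{i<q}\frac\varrho{2^i}\cdot4\Big(\frac{2^{i+1}}\varrho\Big)^{1/3}\cdot24a_i=O(\Lambda\varrho^{1/3}).$$
The factor $\varrho^{1/3}$ cancels against $\omega\le\varrho^{-1/3}$. Summing over the windows gives $O(\Lambda\log^2H)=O(\log^4H)$. ∎

## C Full Analysis of Theorem 2

In this appendix, $\mathbb E_s$ denotes conditioning on the episodes before $s$. Let $B_s=\mathbb E_s\sum_hb_s(z_s^h)$.

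### C.1 Confidence Sets and the Good Event

We use the following form of Freedman's inequality. Let $X_i$ be martingale differences with $|X_i|\le1/\eta$. With probability $1-\delta_0$, every partial sum is at most $\eta$ times the sum of its conditional second moments, plus $\eta^{-1}\log(1/\delta_0)$. In particular, for bounded nonnegative variables, the sum and the sum of conditional means are within a factor of two of each other, up to an additive logarithmic term.

**Lemma 6.** *With probability at least $1-(HT)^{-2}$, the following hold for all $t$, $h$ and targets $g$.*

1. *We have $\mathcal Tg\in\mathcal F_t(g)$ and $\mathcal T_2g\in\mathcal G_t(g)$. All $p\in\mathcal F_t(g)$ and $\psi\in\mathcal G_t(g)$ satisfy*
$$\sum_{s<t}\sum_{h'}\frac{(p-\mathcal Tg)^2}{\bar\sigma_{s,g}^2}(z_s^{h'})\le4\beta,\qquad\sum_{s<t}\sum_{h'}(\psi-\mathcal T_2g)^2(z_s^{h'})\le4\beta.$$
2. *For $f^{h+1},g\in\mathcal F^{h+1}$, inequality (2) holds with $f^h-p$ replaced by $\mathcal Tf^{h+1}-\mathcal Tg$.*
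3. *For $f\in\mathcal F$, we have $\sum_{s\le t}|f-V_\star^h|(x_s^h)\le2\sum_{s\le t}\mathbb E_s|f-V_\star^h|(x_s^h)+\beta$. Also, $\sum_sB_s\le2\sum_{s,h}b_s(z_s^h)+H\beta$.*

*Proof.* While the version spaces of $g$ contain $\mathcal Tg$ and $\mathcal T_2g$, the variance $v_g=\mathcal T_2g-(\mathcal Tg)^2$ satisfies $|\psi-p^2-v_g|\le2b_s$. Hence
$$v_g+b_s\le\bar\sigma_{s,g}^2\le v_g+5b_s+1/H\le27.\tag{7}$$

Fix $p$, let $u=p-\mathcal Tg$, and let $\xi$ be the regression noise. The excess loss of $p$ over $\mathcal Tg$ is $\sum(u^2-2u\xi)/\bar\sigma^2$. Stop this sum once $p$, $\mathcal Tg$ or $\mathcal T_2g$ has been eliminated. Until then $|u|\le b_s$. By (7), $2u\xi/\bar\sigma^2$ is then bounded by $4$ and has conditional second moment at most $4u^2/\bar\sigma^2$.

Freedman's inequality with $\eta=1/8$ and a union bound show that the excess loss is at least $\frac12\sum u^2/\bar\sigma^2-\beta$. The unweighted loss is treated in the same way, with $\eta=1/128$. By induction on $t$, the true functions are never eliminated. Every survivor has excess loss at most $\beta$, which proves part 1.

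The summands in part 2 are bounded martingale differences with conditional second moments at most $\mathbb E[|\delta(x_s^{h+1})|\mid z_s^h]$. Apply Freedman's inequality over dyadic values of $\eta$, compare these conditional means with their realizations, and take a union bound. Part 3 follows from the same comparison. ∎

We call this the good event. On it, $Q_\star\in\mathcal C_t$ for all $t$, because $p=\mathcal Tg$ links $Q_\star$ to $g$.

By part 1 and (7), two members of a version space have total squared distance $O(\beta)$ on the past data. Applying Definition 1 at each level with unit weights gives
$$\sum_{t,h}b_t(z_t^h)^2=O(H\beta d),\qquad\sum_{t,h}b_t(z_t^h)=O(H\sqrt{\beta dT}).\tag{8}$$

Let $p_t^h\in\mathcal F_t(Q_\star^{h+1})$ link $f_t$ to $Q_\star^{h+1}$ on the episodes before $t$. For $t=1$ it is arbitrary. Decompose
$$f_t^h-\mathcal Tf_t^{h+1}=u_t^h+e_t^h,\qquad u_t^h=p_t^h-Q_\star^h,\qquad e_t^h\in\mathcal E.$$
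When $Q_\star\in\mathcal C_t$, optimism and telescoping bound the regret of episode $t$ by $\mathbb E_t\sum_h(f_t^h-\mathcal Tf_t^{h+1})(z_t^h)$. Therefore
$$\mathbb ER_T\le O(1)+\mathbb E\Big[\mathbf 1_{\rm good}\sum_{t,h}\big(|u_t^h|+|e_t^h|\big)(z_t^h)\Big].\tag{9}$$

### C.2 The Lower-Order Term

Work on the good event, and let $f\in\mathcal C_s$. Along a trajectory of $\pi_s$, put $A^h=f^h(x^h)-f^h(z^h)\ge0$. Then
$$f^h(x^h)-V_{\pi_s}^h(x^h)=\mathbb E_s\Big[\sum_{h'\ge h}\Big(A^{h'}+(f^{h'}-\mathcal Tf^{h'+1})(z^{h'})\Big)\ \Big|\ x^h\Big],$$
and each Bellman error is at most $b_s$ in absolute value.

For $f=f_s$ all $A^h$ vanish, so $f_s^1(x^1)-V^1_{\pi_s}(x^1)\le B_s$. For general $f\in\mathcal C_s$ we have $f^1(x^1)\le f_s^1(x^1)$, so the identity at $h=1$ gives $\mathbb E_s\sum_hA^h\le2B_s$. Hence $\mathbb E_s|f^h-V_{\pi_s}^h|(x_s^h)\le3B_s$. Applying this also to $Q_\star$ gives
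$$\mathbb E_s|f^h-V_\star^h|(x_s^h)\le6B_s.$$

The sets $\mathcal C_s$ are nested, so this holds for $f=f_t$ and every $s<t$. By Lemma 6(3) and (8), the right side of (2) for $f_t$ and $Q_\star^{h+1}$ is at most a deterministic number
$$\rho=O\big(\sqrt{H\beta}\,(\beta dT)^{1/4}+\sqrt H\beta\big),\qquad\rho\ge1.$$
Taking $e=e_t^h$ in both (2) and Lemma 6(2) yields $\sum_{s<t}|e_t^h(z_s^h)|\le2\rho$.

Fix $h$ and $\epsilon\in[\alpha,2]$. Keep each episode with $|e_t^h(z_t^h)|>\epsilon$ independently with probability $\epsilon/(4\rho)$. With probability at least $1/2$, the kept predecessors of a kept episode $t$ satisfy $\sum_s|e_t^h(z_s^h)|\le\epsilon$. Its sensitivity under the weights $\sigma\equiv\alpha$ is then at least $1/2$. So at most $16\rho\bar d/\epsilon$ episodes have $|e_t^h(z_t^h)|>\epsilon$.

Integrating over $\epsilon$, summing over $h$ and using the AM–GM inequality gives
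$$\sum_{t,h}|e_t^h(z_t^h)|\le1+O(H\rho\bar d\log(HT))=O\big(\sqrt{\beta dT}+H^3\bar d^{\,2}\beta\log^2(HT)\big).\tag{10}$$

### C.3 The Leading Term

Call episode $t$ *calm* if $\sum_hb_t(z_t^h)\le1$. On the good event $|u_t^h|\le b_t$. By (8), the other episodes contribute at most $\sum_t(\sum_hb_t(z_t^h))^2=O(H^2\beta d)$ to $\sum_{t,h}|u_t^h(z_t^h)|$. Let $U$ be the contribution of the calm episodes.

Fix data in the good event and draw $\mathcal S$. List the points $z_t^h$ with $h\in\mathcal S$ in chronological order, with squared weights
$$w_t^h=\frac1H+5b_t(z_t^h)+\max_{j\in\mathcal S}\omega(h,j)\sigma_j^2(z_t^h).$$
Let $\chi_t^h$ be their sensitivities for $\mathcal F-\mathcal F$, so that $\sum\chi_t^h\le d$. Let $\Sigma_t^h$ be the sum of $u_t^h(z)^2/w$ over the predecessors of $(t,h)$ in the list.

Suppose $t$ is calm and $h\in\mathcal S$. Predecessors from episode $t$ contribute at most $\sum_{h'}b_t(z_t^{h'})\le1$ to $\Sigma_t^h$. For an earlier episode $s$, inequality (7) with $g=Q_\star^{h+1}$ gives
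$$w_s^{h'}\ge\omega(h,h')\,\bar\sigma_{s,g}^2(z_s^{h'}).$$
Given $h\in\mathcal S$, the point $z_s^{h'}$ is listed with probability exactly $\omega(h,h')$. The two factors cancel, and Lemma 6(1) yields
$$\mathbb E_{\mathcal S}[\Sigma_t^h\mid h\in\mathcal S]\le4\beta+1\le5\beta.$$

Call $(t,h)$ *selected* if $t$ is calm, $h\in\mathcal S$, $\Sigma_t^h\le20\beta$, and the event $E^h$ of Proposition 3 holds in episode $t$. By Markov's inequality, each pair with $t$ calm is selected with probability at least $\frac1G(\frac12-\frac14)=\frac1{4G}$.

For a selected pair, either $\chi_t^h=1\ge|u_t^h(z_t^h)|$, or $u_t^h(z_t^h)^2\le21\beta w_t^h\chi_t^h$. The Cauchy–Schwarz inequality gives
$$\sum_{\rm selected}|u_t^h(z_t^h)|\le d+\Big(21\beta d\sum_{\rm selected}w_t^h\Big)^{1/2}.$$

By Proposition 3 and (8),
$$\mathbb E\Big[\mathbf 1_{\rm good}\sum_{\rm selected}w_t^h\Big]=\frac1G\,O\big(T\log^4H+H\sqrt{\beta dT}\big)=\frac1G\,O\big(T\log^4H+H^2\beta d\big).$$
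Taking expectations over $\mathcal S$ and the data, and using Jensen's inequality, we obtain
$$\mathbb E[\mathbf 1_{\rm good}U]=O\big(\sqrt{G\beta dT}\,\log^2H+Gd+\sqrt G\,H\beta d\big).$$
Since $G\le2H^{1/3}$, combining this bound with (9) and (10) proves Theorem 2. ∎
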